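# Stick-Breaking Beta Processes and the Critical Discount

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paisley, Blei and Jordan (2012) used the Poisson process to prove that a stick-breaking construction generates the beta process. Their theorem has since been extended to the three-parameter beta process with discount $\sigma\in[0,1)$, and to negative $\sigma$ when the concentration $\alpha$ is an integer multiple of $|\sigma|$. We ask how far it extends when the law of the stick is unrestricted. We show that for $\sigma<0$ a construction exists if and only if $|\sigma|$ is at most a critical value that depends on $\alpha/|\sigma|$. We identify this value exactly whenever $\alpha/|\sigma|$ exceeds an absolute constant, and we derive its sharp asymptotics. We also give a necessary and sufficient condition for arbitrary Lévy measures.

## 1 Introduction

The beta process (Hjort, 1990) supplies the feature probabilities in many nonparametric latent feature models, and is the mixing measure of the Indian buffet process (Thibaux and Jordan, 2007). Adding a discount parameter $\sigma$ controls how quickly new features appear. A positive discount gives power-law growth (Teh and Görür, 2009), while a negative discount gives a finite, random number of features (Berti et al., 2015). The resulting process exists for every $\sigma<1$ and every concentration $\alpha>-\sigma$.

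Stick-breaking constructions are known on only part of this range. Paisley et al. (2010) introduced the construction for $\sigma=0$, and Paisley, Blei and Jordan (2012, Theorem 2) proved it by computing the mean measure of its Poisson process. Broderick et al. (2012) treated $\sigma\in[0,1)$, and Campbell et al. (2019) treated scale mixtures of these processes. Roy (2014) showed that any random partition of the unit stick can be used in the construction. For $\sigma<0$, a symmetric Dirichlet partition covers the case where $\alpha/|\sigma|$ is an integer (Heaukulani and Roy, 2020).

These results start from a stick and compute the process. The converse asks which processes come from a stick. It is equivalent to the problem of describing the *structural distributions* of random partitions, studied by Pitman and Yor (1996). Their sufficient condition holds for the beta process exactly when $\sigma\ge0$.

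In this paper we address the converse. We first give a criterion for general Lévy measures by adapting a duality from bin packing (Section 3.1). Our main result, Theorem 2, shows that for each ratio $N=\alpha/|\sigma|$ there is a critical value $p_*(N)$ such that a process with negative discount has a construction if and only if $|\sigma|\le p_*(N)$ (Section 3.2). For all large $N$ we find $p_*(N)$ exactly, by building a stick at the critical point (Section 3.3). If $u>0$ is the fractional part of $N$, then

$$p_*(N)\sim N^2\left(\frac{\phi(\Phi^{-1}(u))}{u(1-u)}\right)^2,$$

where $\phi$ and $\Phi$ are the standard normal density and distribution function. In Section 4 we deduce that the isolated values of $\alpha$ known for $\sigma<0$ fill out to a half-line, which begins at $(\sqrt{\pi/8}+o(1))|\sigma|^{3/2}$.

## 2 The Three-Parameter Beta Process

This section fixes notation for the process and for its stick-breaking construction. Throughout, $\mu$ is a non-atomic measure on $\Omega$ with $\mu(\Omega)=\gamma\in(0,\infty)$.

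### 2.1 The underlying Poisson process

Let $\lambda$ be a measure on $(0,1]$ with $\int x\,\lambda(dx)=1$, and let $\{(\theta,x)\}$ be a Poisson process with mean measure $\mu\times\lambda$. Then $H=\sum x\,\delta_\theta$ is the completely random measure with base measure $\mu$ and Lévy measure $\lambda$. The three-parameter beta process corresponds to

$$\lambda_{\alpha,\sigma}(dx)=\frac{\Gamma(1+\alpha)}{\Gamma(1-\sigma)\Gamma(\alpha+\sigma)}\,x^{-1-\sigma}(1-x)^{\alpha+\sigma-1}dx. \tag{1}$$

When $\sigma<0$ we use the parameters

$$p=-\sigma,\qquad N=\alpha/p>1,\qquad q=(N-1)p,$$

and write $\lambda^{N,p}$ for (1). This measure is $N$ times the $\mathrm{Beta}(p,q)$ distribution.

### 2.2 Stick-breaking with a general stick

A *stick* is a random sequence $(V^{(l)})_{l\ge1}$ in $[0,1]$ with $\prod_l(1-V^{(l)})=0$ almost surely. Its *breaks* are $P_i=V^{(i)}\prod_{l<i}(1-V^{(l)})$. As in Roy (2014), the proportions $V^{(l)}$ may be dependent. Every nonnegative random sequence with sum one is therefore the sequence of breaks of a stick. The construction is

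$$H=\sum_{i=1}^\infty\sum_{j=1}^{C_i}V_{ij}^{(i)}\prod_{l=1}^{i-1}\big(1-V_{ij}^{(l)}\big)\,\delta_{\theta_{ij}}, \tag{2}$$

where $C_i\sim\mathrm{Poisson}(\gamma)$, $\theta_{ij}\sim\mu/\gamma$, each $(V_{ij}^{(l)})_l$ is a copy of the stick, and all of these are independent. Paisley, Blei and Jordan take the proportions to be i.i.d. $\mathrm{Beta}(1,\alpha)$.

The *intensity* of a stick is the measure $\mathbb E\sum_{i:P_i>0}\delta_{P_i}$. We call a measure on $(0,1]$ *breakable* if it is a nonnegative multiple of the intensity of a stick. By choosing among sticks at random, we see that a sum or mixture of breakable measures is breakable, provided its first moment is finite.

## 3 Stick-breaking from the Lévy Measure

We begin with a criterion that applies to any Lévy measure. We then prove two lemmas on the beta process, which give the existence of a critical discount and an upper bound for it. Finally, we show that the bound is attained.

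### 3.1 Characterizing the breakable measures

The first lemma is the Poisson process argument of Paisley, Blei and Jordan, in the generality of Roy (2014, Theorems 1.2 and 1.3).

**Lemma 1 (Poisson representation)** *The measure $H$ in (2) is completely random, with base measure $\mu$ and Lévy measure equal to the intensity of the stick.*

*Proof.* By the marking theorem, the pairs of locations and weights in round $i$ form a Poisson process with mean measure $\mu\times\mathrm{law}(P_i)$. The rounds are independent, so the superposition theorem applies (Kingman, 1993). $\square$

A process therefore has a construction (2) exactly when its Lévy measure is breakable.

For finite measures, breakability corresponds to *perfect packing* in stochastic bin packing (Rhee, 1988). In that setting, criteria by dual functions are due to Lueker (1983) and Rhee and Talagrand (1989), and decreasing densities are known to pack perfectly (Loulou, 1984; Coffman and Lueker, 1991). The next theorem carries these ideas over to Lévy measures, which may be infinite. Recall that $\chi$ is *superadditive* on $[0,1]$ if $\chi(x)+\chi(y)\le\chi(x+y)$ whenever $x+y\le1$.

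**Theorem 1** *Let $\lambda$ be a measure on $(0,1]$ with $\int x\,\lambda(dx)=1$.*

*(a) The measure $\lambda$ is breakable if and only if $\int\chi\,d\lambda\le1$ for every superadditive $\chi:[0,1]\to[0,1]$.*

*(b) If $\lambda$ has a density $f$ such that $f(x)-f(1-x)$ is nonnegative and nonincreasing on $(0,1/2)$, then $\lambda$ is breakable.*

*Proof.* (a) Such a $\chi$ is nondecreasing, and $\sum_i\chi(P_i)\le1$ for every stick. This proves necessity.

For sufficiency, let $\Delta$ be the set of sequences $y_1\ge y_2\ge\dots\ge0$ with $\sum y_i\le1$, which is compact in the product topology. Let $h\ge0$ be continuous on $[0,1]$ and zero near $0$. Since $y_i\le1/i$, the function $S_h(y)=\sum_ih(y_i)$ is continuous on $\Delta$. The function

$$\chi_h(x)=\sup\Big\{S_h(y):y\in\Delta,\ \textstyle\sum_i y_i\le x\Big\}$$

is bounded and superadditive, and it dominates $h$. Applying the hypothesis to a multiple of $\chi_h$ gives

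$$\int h\,d\lambda\le\chi_h(1)=\max_\Delta S_h. \tag{3}$$

Take finitely many such functions $h_1,\dots,h_n$. As $Q$ ranges over the probability measures on $\Delta$, the vectors $(\int S_{h_j}dQ-\int h_j\,d\lambda)_{j\le n}$ form a compact convex set. This set meets $[0,\infty)^n$, since otherwise a separating hyperplane would give a nonnegative combination of the $h_j$ that violates (3).

By weak compactness, a single $Q$ satisfies $\int S_h\,dQ\ge\int h\,d\lambda$ for all $h$. The mean counting measure of the positive $y_i$ under $Q$ then dominates $\lambda$ and has first moment at most one. Hence it equals $\lambda$, and $\sum y_i=1$ almost surely.

(b) The symmetric density $f(\max(x,1-x))$ is breakable by sticks with two breaks. What remains of $f$ is nonincreasing, so it is a mixture of Lebesgue measures on intervals $(0,s]$.

Given $s$, put $n=\lfloor1/s\rfloor$ and $s'=1/n-s$. For $s\le1/2$ we have $0\le s'<s/2$. Let $U$ be uniform on $(s',s]$, and take $n$ breaks equal to $U$ and $n$ breaks equal to $1/n-U$. This shows that Lebesgue measure on $(s',s]$ is breakable. Repeating the step with $s'$ in place of $s$ exhausts $(0,s]$. $\square$

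### 3.2 Bounding the discount

The second lemma shows that breakability is monotone in $p$. Its proof uses the generalized gamma subordinator, in the manner of the coagulation identities for Poisson–Dirichlet laws (Pitman and Yor, 1997; Pitman, 1999).

**Lemma 2 (monotonicity)** *If $\lambda^{N,p}$ is breakable and $0<\beta<1$, then $\lambda^{N,\beta p}$ is breakable. Its stick can be chosen so that, given the number of nonzero breaks, these breaks have a positive density on the open simplex.*

*Proof.* Let $(P_i)$ be the nonzero breaks of a stick with intensity $\lambda^{N,p}$. Their number has mean $N$, so it is finite. Independently, let $G\sim\mathrm{Gamma}(p+q,1)$ and let $\tau_1,\tau_2,\dots$ be i.i.d. subordinators with

$$\mathbb E\,e^{-z\tau_i(a)}=\exp\{-a((1+z)^\beta-1)\}.$$

Define $P_i'=\tau_i(GP_i)/\sum_l\tau_l(GP_l)$. Each $\tau_i(a)$ is an exponentially tilted stable variable and has a positive density on $(0,\infty)$. This gives the second claim.

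Given all the original breaks, with $P_i=x$, the variable $P_i'$ has the law of

$$\frac{\tau_1(Gx)}{\tau_1(Gx)+\tau_2(G(1-x))}.$$

The new intensity is thus $N$ times the law of this ratio when $x\sim\mathrm{Beta}(p,q)$. In that case $Gx$ and $G(1-x)$ are independent gamma variables with shapes $p$ and $q$. At an independent $\mathrm{Gamma}(p,1)$ time, $\tau_1$ has Laplace transform $(1+z)^{-\beta p}$, and similarly for $\tau_2$. The ratio is therefore $\mathrm{Beta}(\beta p,\beta q)$. $\square$

Now let $N>2$ be a non-integer and let $k=\lfloor N\rfloor$. For $\frac1{k+1}<t<\frac1k$, put

$$r=1-kt,\qquad w=(k+1)t-1,\qquad g_t(x)=\min_{j\in\mathbb Z}\max\Big\{\frac{x-jt}{r},\frac{jt-x}{w}\Big\}.$$

We have $r+w=t$. The function $g_t$ has period $t$. It rises linearly from $0$ to $1$ on $[0,r]$ and falls back to $0$ on $[r,t]$, so $g_t(1)=1$. It is subadditive because $y\mapsto\max\{y/r,-y/w\}$ is. This is Gomory's mixed-integer function (Gomory and Johnson, 1972). Related functions govern the packing of uniform distributions (Lueker, 1983; Rhee and Talagrand, 1988). Define

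$$p_G(N)=\inf\Big\{p>0:\ \int g_t\,d\lambda^{N,p}\le1\ \text{ for some }t\in\big(\tfrac1{k+1},\tfrac1k\big)\Big\}. \tag{4}$$

The integral in (4) is a finite linear combination of incomplete beta functions.

**Lemma 3 (obstruction)** *The value $p_G(N)$ is finite, and $\lambda^{N,p'}$ is not breakable for any $p'>p_G(N)$.*

*Proof.* For $t=1/N$ the integral in (4) tends to $Ng_t(1/N)=0$ as $p\to\infty$. Hence $p_G(N)<\infty$.

Suppose that $\lambda^{N,p'}$ is breakable and $p<p'$, and take the stick for $\lambda^{N,p}$ given by Lemma 2. Subadditivity gives $\sum_ig_t(P_i)\ge1$. Since $N>2$, there are at least three nonzero breaks with positive probability. The inequality is strict near the point $(r,r,1-2r,0,\dots,0)$ of the simplex. Thus $\int g_t\,d\lambda^{N,p}>1$ for every $t$ and every $p<p'$, which means that $p'\le p_G(N)$. $\square$

We can now state the main result. Write $I(u)=\phi(\Phi^{-1}(u))$.

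**Theorem 2** *The three-parameter beta process has a construction (2) whenever $\sigma\ge0$. There is a function $p_*:(1,\infty)\to[0,\infty]$ such that, for $\sigma<0$, it has a construction (2) if and only if*

$$|\sigma|\le p_*(\alpha/|\sigma|).$$

*This function has the following properties.*

*(i) $p_*(N)=0$ for $N<2$, and $p_*(N)=\infty$ for integers $N\ge2$. For all other $N$, we have $1\le p_*(N)\le p_G(N)<\infty$.*

*(ii) There is an absolute constant $N_0$ such that $p_*(N)=p_G(N)$ for every non-integer $N\ge N_0$.*

*(iii) As $N\to\infty$, uniformly in $u=N-\lfloor N\rfloor\in(0,1)$,*

$$p_*(N)=(1+o(1))\,N^2\Big(\frac{I(u)}{u(1-u)}\Big)^2 .$$

*Proof.* For the density $f$ in (1), the difference $f(x)-f(1-x)$ is a positive multiple of

$$(x(1-x))^{-1-\sigma}\big[(1-x)^{\alpha+2\sigma}-x^{\alpha+2\sigma}\big].$$

Theorem 1(b) therefore applies when $\sigma\ge-1$ and $\alpha+2\sigma\ge0$. This covers $\sigma\ge0$, and also $p\le1$ with $N\ge2$.

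Fix $N$. The set of $p>0$ for which $\lambda^{N,p}$ is breakable is closed in $(0,\infty)$, by Theorem 1(a) and Scheffé's lemma. By Lemma 2 it has the form $\{p>0:p\le p_*(N)\}$.

Since $\lambda^{N,p}$ has no atom at $1$, a stick with this intensity has at least two nonzero breaks. This forces $N\ge2$. For integer $N$ we can take $\mathrm{Dirichlet}(p,\dots,p)$ breaks. Together with Lemma 3, this proves (i).

We prove (ii) in the next subsection. The calculation for (iii) is in the appendix.

### 3.3 Constructing the critical stick

In this subsection and in the appendix, $c$ and $C$ are positive absolute constants that may change from line to line, and $k$ exceeds a suitable absolute constant. Let $X\sim\mathrm{Beta}(p,q)$, with density $f$ and mean $m=1/N$. Put $M=\max f$ and $\delta=\frac1{k(k+1)}$.

The plan is to split $(0,1)$ into the set where $g_t$ rises and the set where it falls. At the critical point, the restriction of $f$ to each set turns out to be breakable.

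*Locating the critical point.* Let $F(p,t)=N\,\mathbb Eg_t(X)-1$. At the two endpoints of the range of $t$, define $g_t$ by its almost everywhere limit. Then $F$ is continuous on $[2,\infty)\times[\frac1{k+1},\frac1k]$.

Since $f$ is unimodal, $\sum_jf(x+jt)\le M+1/t$. The distance from $X$ to $t\mathbb Z$ thus has density at most $2(M+1/t)$, and mean at least $1/(4(M+1/t))$. Since $g_t(x)\ge\mathrm{dist}(x,t\mathbb Z)/t$,

$$F(p,t)+1\ge\frac{N}{4(1+tM)}.$$

The density $f$ is log-concave with standard deviation of order $1/(N\sqrt p)$, so $M\le CN\sqrt p$ by (12) in the appendix. Hence $F(p,t)\le0$ implies

$$p\ge ck^2. \tag{5}$$

From now on, $p$ is the least value in $[2,\infty)$ for which $\min_tF(p,t)\le0$. It exists by the proof of Lemma 3. By (5) it exceeds $2$, so the minimum is exactly zero.

For interior $t$, define

$$a=\sum_{j=1}^k\int_{jt-w}^{jt}\big((k+1)x-j\big)f(x)\,dx,\qquad b=\sum_{j=0}^k\int_{jt}^{jt+r}(kx-j)f(x)\,dx.$$

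The function $(g_t(x)-x)/t$ equals $(kx-j)/r$ on $[jt,jt+r]$ and $(j-(k+1)x)/w$ on $[jt-w,jt]$. It is continuous in $x$, so the moving endpoints contribute nothing when we differentiate in $t$. Therefore

$$\frac F{Nt}=\frac br-\frac aw,\qquad \frac{\partial}{\partial t}\frac F{Nt}=\frac{kb}{r^2}+\frac{(k+1)a}{w^2}. \tag{6}$$

We have $f(x)>f(1-x)$ on $(0,1/2)$. Pairing symmetric terms gives

$$\lim_{t\downarrow1/(k+1)}\frac a{w^2}=\sum_{j=1}^k\Big(j-\frac{k+1}2\Big)f\Big(\frac j{k+1}\Big)<0,\qquad
\lim_{t\uparrow1/k}\frac b{r^2}=\sum_{j=0}^k\Big(\frac k2-j\Big)f\Big(\frac jk\Big)>0.$$

If $F$ vanished at the left endpoint, then $b\to0$ there, and (6) would make $F$ negative just inside the interval. The same argument applies at the right endpoint with $a\to0$. So the minimum is attained at an interior $t$, which we now fix. Both expressions in (6) vanish at $t$, and this forces $a=b=0$.

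In particular, $p_G(N)\le p$. By (i), part (ii) will follow once we show that $f$ is breakable.

*The two families.* We treat the rising and falling sets together. For the sign $+$ let $n=k$, and for the sign $-$ let $n=k+1$. Define $\ell\in(0,\delta)$ by $t\pm\ell=1/n$, so that $n\ell$ is $r$ or $w$ respectively. Put

$$J_j=\{jt\pm y:0<y<n\ell\},\qquad J=\bigcup_jJ_j,$$

where $0\le j\le k$ for the sign $+$ and $1\le j\le k$ for the sign $-$. We call $j$ the *index* of a point of $J_j$. The two sets $J$ partition $(0,1)$ up to finitely many points. On $J_j$ we have $nx-j=\pm n(y-j\ell)$, so $a=b=0$ says that, in each family,

$$\sum_j\int_0^{n\ell}(y-j\ell)f(jt\pm y)\,dy=0. \tag{7}$$

Let $\kappa=pk^2$. The curvature

$$-(\log f)''(x)=\frac{p-1}{x^2}+\frac{q-1}{(1-x)^2} \tag{8}$$

is at least $c\kappa$ on $(0,3t)$ and at most $C\kappa$ on $(t/2,3t)$. The mode of $f$ is within $1/(Np)$ of $m$, and hence within $2\delta$ of $t$. It follows that $f\ge Me^{-Cp/k^2}$ within $4\delta$ of $t$, and that $f\le Me^{-cp}$ beyond $3t/2$. By (5),

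$$f(x)\le e^{-ck^2}f(x')\qquad\text{if }x\ge3t/2\text{ and }|x'-t|\le4\delta. \tag{9}$$

Write $h(y)=f(t\pm y)$ and $\psi=\log h$. Let $Z=\int_0^{n\ell}h$, and let $s$ be the standard deviation of the density $h/Z$ on $[0,n\ell]$. Finally, let $v=\mathbb P(X<t)$ and $R=(0,1)\setminus[t-w,t+r]$. The set $R$ contains every $J_j$ with $j\ne1$, in both families.

We need two more lemmas, whose proofs are in the appendix.

**Lemma 4 (critical density)** *In each family the following hold.*

*(a) $\sup_Rf\le e^{-ck}f(t)$ and $\mathbb P(X\in R)\le e^{-ck}\min(v,1-v)$.*

*(b) The interval $|y-\ell|\le cs$ lies in $[0,n\ell]$, and $h\ge cZ/s$ on it.*

*(c) With $D(z)=z/s+\kappa z^2$,*

$$\psi(\ell)-\psi(y)\ge cD(|y-\ell|)-C\ \text{ on }[0,n\ell],\qquad \psi(\ell)-\psi(y)\le CD(|y-\ell|)\ \text{ on }[0,4\ell].$$

**Lemma 5 (constant sums)** *Let $\mathcal U$ be the uniform law on $[-1,1]$, and let $L\ge1$ and $0<\eta\le1/2$. Let $\nu\ge\eta\,\mathcal U$ be a probability measure on $[-L,L]$ with mean zero. If $n\ge12L/\eta$, there are random variables $Y_1,\dots,Y_n$ with $\sum_iY_i=0$ and $\mathbb E\sum_i\delta_{Y_i}=n\nu$.*

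Lemma 5 is a statement about *complete mixability* (Wang, 2015). It is a variant of a result of Puccetti et al. (2013), who assume a lower bound on the whole support. The next two steps match each extreme value with equal partners and then mix the central values, a device due to Wang and Wang (2011).

*Removing the tails.* Define the core and the tail of $J$ by

$$K=\{x\in J_1:|x-1/n|\le\sqrt k\,s\},\qquad T=J\setminus K.$$

For $x=jt\pm y\in T$, set $d(x)=1$ if $x>2/3$ and $d(x)=n-j$ otherwise. We associate with $x$ the stick that has one break equal to $x$ and $d(x)$ breaks equal to $x'=(1-x)/d(x)$.

Note that $1-x=(n-j)t\pm(n\ell-y)$. If $x>2/3$, this shows that $x'\in J_{n-j}$. If $x\le2/3$, then $j\le x/t+1\le3n/4$, and

$$x'=t\pm y'\in J_1,\qquad y'=\frac{n\ell-y}{n-j}\in(0,4\ell).$$

In both cases all the breaks lie in $J$ and their indices sum to $n$. We claim that

$$f(x)\le e^{-c\sqrt k}f(x')\qquad\text{for all }x\in T. \tag{10}$$

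For $x>2/3$ the ratio $f(x)/f(x')$ is at most $2^{-(q-p)}$. For $x\le2/3$ there are three cases.

*Case $j\ge3$.* Here $x\ge2t$, and (9) applies.

*Case $j=1$.* Let $z=|y-\ell|$, so that $D(z)\ge\sqrt k$ and $|y'-\ell|=z/(n-1)$. By Lemma 4(c),

$$\psi(y')-\psi(y)\ge cD(z)-C-\frac{CD(z)}{n-1}\ge c\sqrt k.$$

*Case $j\in\{0,2\}$.* Here $0<y'\le\ell+3\ell/n$. By Lemma 4(c),

$$\psi(\ell+3\ell/n)-\psi(0)\ge cD(\ell)-C-\frac{3CD(\ell)}n\ge-C.$$

Concavity gives $\psi(y')\ge\psi(0)-C$, so $f(x')\ge cf(t)$. Since $x\in R$, Lemma 4(a) completes the proof of (10).

Now mix these sticks according to a density $\rho$ on $T$. The partners $x'$ then have density

$$\Lambda\rho(x')=\sum_{d=1}^nd^2\,\rho(1-dx')\,\mathbf 1\{1-dx'\in T,\ d(1-dx')=d\}.$$

By (10), $|\rho|\le f$ implies $|\Lambda\rho|\le n^3e^{-c\sqrt k}f\le f/2$. The map $\rho\mapsto(f-\Lambda\rho)\mathbf 1_T$ therefore sends $\{0\le\rho\le f\mathbf 1_T\}$ into itself, and it is a contraction for the norm $\sup|\rho|/f$. Let $\rho$ be its fixed point. Then $\rho+\Lambda\rho$ is breakable, and

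$$f\mathbf 1_J=(\rho+\Lambda\rho)+f_0,\qquad \tfrac12f\mathbf 1_K\le f_0\le f\mathbf 1_K. \tag{11}$$

*Breaking the core.* Consider the function that equals $nx-j$ on $J_j$. Its integral against $f\mathbf 1_J$ is zero by (7). It also sums to zero over the breaks of each stick just used, since the breaks sum to $1$ and their indices sum to $n$. By (11), $\int(nx-1)f_0(x)\,dx=0$.

Normalize $f_0$, whose mass is at most $Z$, and change variables by $x=1/n+csY$, with $c$ as in Lemma 4(b). The law of $Y$ has mean zero and is supported in $[-L,L]$ with $1\le L\le C\sqrt k$. By (11) and Lemma 4(b), it dominates $\eta\,\mathcal U$ for an absolute constant $\eta$. For large $k$ we have $n\ge12L/\eta$, so Lemma 5 applies. The $n$ values $1/n+csY_i$ sum to one, and their intensity is proportional to $f_0$.

Thus $f_0$ is breakable, and so is $f\mathbf 1_J$. Adding the two families shows that $f$ is breakable, which proves (ii). $\square$

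## 4 Some Consequences for the Beta Process

Theorem 2 describes the admissible discounts for a fixed ratio $\alpha/|\sigma|$. We now fix the discount instead, and then examine how much dependence the new sticks require.

### 4.1 The range of concentrations

For $\sigma<0$, let $\alpha_*(\sigma)$ be the least number such that a construction (2) exists for every $\alpha\ge\alpha_*(\sigma)$.

**Corollary 1** *For $-1\le\sigma<0$, a construction exists if and only if $\alpha\ge2|\sigma|$. For every $\sigma<0$ the value $\alpha_*(\sigma)$ is finite, and*

$$\alpha_*(\sigma)\sim\sqrt{\pi/8}\;|\sigma|^{3/2}\qquad\text{as }\sigma\to-\infty.$$

*Proof.* The first claim follows from Theorem 2(i).

Let $B(u)=I(u)-\sqrt{8/\pi}\,u(1-u)$. Then $B(0)=B(1/2)=B'(1/2)=0$. The second derivative $B''=2\sqrt{8/\pi}-1/I$ increases on $(0,1/2]$ and is positive at $1/2$. So $B$ is concave and then convex on this interval, and by symmetry $B\ge0$ on $[0,1]$.

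By Theorem 2(iii), $p_*(N)\ge(8/\pi-o(1))N^2$, with asymptotic equality along half-integers. Substituting $N=\alpha/|\sigma|$ gives the remaining claims. $\square$

The law of a size-biased break is $x\,\lambda(dx)$, where $\lambda$ is the intensity of the stick. In the language of Pitman and Yor (1996), Theorem 2 thus says that $\mathrm{Beta}(a,b)$ with $a>1$ is a structural distribution if and only if $a-1\le p_*(1+b/(a-1))$.

### 4.2 Independent beta proportions

The new sticks can begin in the same way as the classical ones.

**Corollary 2** *Let $\sigma<0$, and let $i\ge0$ be an integer with $N-i\ge2$ and $p\le p_*(N-i)$. Then (2) holds with a stick whose first $i$ proportions are independent, with $V^{(l)}\sim\mathrm{Beta}(1-\sigma,\alpha+l\sigma)$, and are independent of the later proportions.*

*Proof.* For integers $n\ge1$, the $n$th moment of $\lambda_{\alpha,\sigma}$ is $(1-\sigma)_{n-1}/(1+\alpha)_{n-1}$, where $(\cdot)_n$ is the rising factorial. Suppose that $\alpha+2\sigma>0$, and let $V\sim\mathrm{Beta}(1-\sigma,\alpha+\sigma)$. Then

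$$\mathbb EV^n+\mathbb E(1-V)^n\int x^n\,d\lambda_{\alpha+\sigma,\sigma}=\frac{(1-\sigma)_{n-1}\,[(n-\sigma)+(\alpha+\sigma)]}{(1+\alpha)_n}=\int x^n\,d\lambda_{\alpha,\sigma}.$$

These moments determine the measure. Placing an independent $V$ in front of a stick for $\lambda_{\alpha+\sigma,\sigma}$ therefore gives a stick for $\lambda_{\alpha,\sigma}$. We do this $i$ times, starting from the stick for $\lambda^{N-i,p}$ given by Theorem 2. $\square$

By Corollary 1, the dependent part of the stick can be taken to have $O(1+\sqrt{|\sigma|})$ nonzero breaks on average, however large $\alpha$ is. For $\sigma\ge0$ the same recursion continues indefinitely and the unbroken length tends to zero. This gives back the constructions of Paisley, Blei and Jordan (2012) and of Broderick et al. (2012).

## 5 Conclusion

We have shown that stick-breaking for the beta process extends to negative discounts up to a critical curve, and that no choice of stick works beyond it. The curve is given exactly by (4) once $\alpha/|\sigma|\ge N_0$.

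Two questions remain. We have not computed $N_0$, and for non-integer $N$ between $2$ and $N_0$ our explicit bounds are only $1\le p_*(N)\le p_G(N)$. Also, our new sticks use dependent proportions, and we do not know how much of the admissible region can be reached with independent proportions alone.

## Appendix

**Proof of Lemma 4** We use a standard property of log-concave densities (Lovász and Vempala, 2007, Section 5). If such a density $\varrho$ on $\mathbb R$ has mean $\bar y$ and standard deviation $s$, then

$$\varrho(y)\le\frac Cs\,e^{-c|y-\bar y|/s}\ \text{ for all }y,\qquad \varrho(y)\ge\frac cs\ \text{ for }|y-\bar y|\le cs. \tag{12}$$

We apply this to $h/Z$ on $[0,n\ell]$, and write $\bar y$ for its mean.

We first bound $\bar y$. In (7), an integrand with $j\ne1$ is negative only if $j\ge2$ and $y<j\ell$. In that case $jt\pm y\ge2/(k+1)\ge3t/2$. By (9), these negative parts total at most

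$$n^3\ell^2e^{-ck^2}\min_{[0,\ell]}h\le\ell Z.$$

The term $j=1$ in (7) equals $Z(\bar y-\ell)$, so $\bar y\le2\ell$. The lower bound in (12) forces $\bar y-cs\ge0$, and hence $s\le C\ell$.

(a) A density on $[0,\infty)$ that increases on $[0,y]$ has mean at least $y/2$. Therefore $\psi'(4\ell)\le0$, and the bounds on (8) give

$$\psi(n\ell)-\psi(4\ell)\le-c\kappa n^2\ell^2,\qquad \min_{|y|\le4\ell}\psi(y)\ge\psi(4\ell)-C\kappa\ell^2.$$

By (12), we also have $\psi(n\ell)-\psi(\bar y)\le C-c(n-2)\ell/s\le-cn$. Concavity then gives $\psi(n\ell)-\psi(4\ell)\le-cn$. Averaging the two bounds on this difference, we obtain

$$f(t\pm n\ell)\le e^{-ck}\min_{|x-t|\le4\ell}f(x). \tag{13}$$

By (13) and concavity, $\psi'\le-c/\ell$ beyond $n\ell$. On this side of $R$, the density $f$ is thus at most $f(t\pm n\ell)$, and its integral is at most

$$C\ell f(t\pm n\ell)\le Ce^{-ck}\,\ell\min_{|x-t|\le\ell}f(x)\le Ce^{-ck}\min(v,1-v).$$

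The two families account for the two sides of $R$, which proves (a).

(b) Since $Z\ge\min(v,1-v)-\mathbb P(X\in R)$, part (a) gives $\mathbb P(X\in R)\le e^{-ck}Z$. From (7),

$$Z|\bar y-\ell|\le n\ell\;\mathbb P(X\in J\setminus J_1). \tag{14}$$

It follows that $\bar y\ge\ell/2$, and so $h(0)\le C(Z/s)e^{-c\ell/s}$ by (12).

The set $J\setminus J_1$ has length at most $n^2\ell$. By (a), its probability is at most $n^2\ell e^{-ck}h(0)$. Using (14) again,

$$\frac{|\bar y-\ell|}{s}\le Cn^3e^{-ck}\Big(\frac\ell s\Big)^2e^{-c\ell/s}\le e^{-ck}.$$

Hence (12) holds with $\ell$ in place of $\bar y$, after a change of constants. This proves (b).

(c) By (12), the concave function $\psi$ varies by at most $C$ on $|y-\ell|\le cs$. Therefore $|\psi'(\ell)|\le C/s$. Taylor's formula and the upper bound on (8) give the second inequality in (c).

Let $z=|y-\ell|$. From (12) and from the lower bound on (8), respectively,

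$$\psi(\ell)-\psi(y)\ge cz/s-C,\qquad \psi(\ell)-\psi(y)\ge c\kappa z^2-Cz/s.$$

A convex combination with a small absolute weight on the second bound gives the first inequality in (c). $\square$

**Proof of Lemma 5** Write $\nu=\eta\,\mathcal U+(1-\eta)\nu_0$. The probability measure $\nu_0$ has mean zero. Let $Q$ be its quantile function, and choose an even integer $j\in[4L,6L]$. With $U$ uniform on $(0,1)$, set

$$Y_i=Q\Big(\frac{i-U}{n-j}\Big),\qquad 1\le i\le n-j.$$

These variables have mean counting measure $(n-j)\nu_0$. Their sum $S$ has mean zero, and by telescoping its range has length at most $2L$. Hence $|S/j|\le1/2$.

Let $U'$ be independent and uniform on $(-\frac12,\frac12)$. Set half of the remaining $j$ variables equal to $-S/j+U'$ and the other half equal to $-S/j-U'$. The $n$ variables sum to zero, and each of the last $j$ has law at most $2\,\mathcal U$. The average $\xi_1$ of the $n$ laws thus has mean zero and satisfies

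$$\xi_1\le\nu_0+\frac{2j}n\,\mathcal U\le\nu_0+\eta\,\mathcal U.$$

It follows that $2\nu-\xi_1\ge(1-2\eta)\nu_0+\eta\,\mathcal U\ge\eta\,\mathcal U$. So $2\nu-\xi_1$ satisfies the same hypotheses as $\nu$. Iterating gives $\nu=\sum_{i\ge1}2^{-i}\xi_i$, where each $\xi_i$ comes from a vector with sum zero. We use the $i$th vector with probability $2^{-i}$. $\square$

**Proof of Theorem 2 (conclusion)** Let $N\to\infty$ through any sequence of non-integers, with $p=p_*(N)$ and $t$ as in Section 3.3. The equations $a=b=0$ give

$$\mathbb E[X;X<t]=\frac v{k+1}+O(\mathbb P(X\in R)),\qquad \mathbb E[X;X>t]=\frac{1-v}k+O(\mathbb P(X\in R)).$$

By Lemma 4(a), both errors are $o(\delta v(1-v))$. Adding the two equations shows that

$$\frac1k-m\sim v\delta,\qquad m-\frac1{k+1}\sim(1-v)\delta.$$

Since $m=1/(k+u)$, we obtain $v\sim u$ and $1-v\sim1-u$. The first equation now gives $\mathbb E[m-X;X<t]\sim u(1-u)\delta$.

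The beta density satisfies $(x(1-x)f)'=Np\,(m-x)f$. The last expectation therefore equals $t(1-t)f(t)/(Np)$, and so

$$f(t)\sim p\,u(1-u). \tag{15}$$

We evaluate $f(t)$ in a second way. Let $x_0$ be the mode of $f$, let $\tilde f$ be the density of $N\sqrt p\,(X-x_0)$, and put $z=N\sqrt p\,(t-x_0)$. By (8), $-(\log\tilde f)''=1+o(1)$ uniformly on $[-\sqrt{p/k},\sqrt{p/k}]$. By (5) and the bound $|t-x_0|\le2\delta$, we have $|z|+1=o(\sqrt{p/k})$. Since $\tilde f$ is log-concave with mode zero, it converges to $\phi$ locally uniformly and in $L^1$.

We claim that $\tilde f(z)\sim I(v)$. It suffices to check this along subsequences on which $z$ has a limit in $[-\infty,\infty]$. A finite limit is covered by the convergence just noted.

Suppose that $z\to\infty$. Then $\log\tilde f(z)\sim-z^2/2$. The increasing function $-(\log\tilde f)'$ is $(1+o(1))z$ on $[z,z+1]$, so $1-v\sim\tilde f(z)/z$. Hence

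$$\tilde f(z)\sim(1-v)\sqrt{2\log\tfrac1{1-v}}\sim I(v).$$

The case $z\to-\infty$ is symmetric.

Finally, $I$ is concave and vanishes at $0$ and $1$, so $I(v)/I(u)$ lies between $v/u$ and $(1-v)/(1-u)$. Thus $f(t)\sim N\sqrt p\,I(u)$. Comparing with (15) gives $\sqrt p\sim NI(u)/(u(1-u))$. The sequence was arbitrary, so the convergence is uniform in $u$. $\square$
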